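\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\begin{document}

\title{\textbf{Identifying quadratically many physical concepts from few environments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The meaningful variables of a physical system often outnumber its degrees of freedom. Identifiability theorems for concepts under Gaussian selection exclude this situation, because they require $r$ linearly independent concepts, which they recover from $r+2$ environments. We remove the independence assumption and keep the nonlinear observation map and the background ensemble arbitrary. Under two diversity conditions, weaker than the existing ones, the concepts are identified up to permutation, scaling and translation exactly when one tensor has a unique decomposition. For generic designs whose concepts span $d$ dimensions, $m\geq d+1$ environments identify $(m-1)d(d+1)/[2(m+d-2)]$ concepts, to within $d$. The largest number that $m$ generic environments identify is therefore about $m^2/4$, and we determine it to within one concept.
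\end{abstract}

\maketitle

The variables in which a physical law is simplest need not form a coordinate system. An elastic network is described by the extensions of its bonds, although these obey linear constraints whenever the bonds are redundant. An experiment can stiffen or load each bond separately. A learner that returns only independent coordinates misses the quantities on which the experiment acts.

Causal representation learning recovers latent variables by comparing environments~\cite{Hyvarinen2019,Khemakhem2020,Yi2026}. For $r$ concepts under Gaussian selection, the method of Ref.~\cite{Khemakhem2020} uses $2r+1$ environments. Rajendran \emph{et al.}~\cite{Rajendran2024} lowered this to $r+2$ and suggested that $r+1$ might suffice. Duffy \emph{et al.}~\cite{Duffy2026} showed that the $r+2$ result needs no separation hypothesis on the environments. Both theorems assume linearly independent concepts and spend at least one environment on each. When observations are \emph{linear}, tensor methods can separate more sources than there are dimensions~\cite{DeLathauwer2008}. These methods rely on linear coordinates, which an unknown nonlinear observation map hides.

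We show that the linear coordinates can be recovered first, at a cost set by the dimension $d$ spanned by the concepts and not by their number. Under explicit conditions $d+2$ environments suffice for this. For generic dependent concepts $d+1$ suffice, while $d$ never do. The same environments then identify about $d^2/4$ concepts. At best, therefore, $r$ concepts are generically identified from $2\sqrt r+O(1)$ environments, and we prove a matching lower bound.

\textit{Framework---}We use the selection model of Refs.~\cite{Rajendran2024,Duffy2026} with one change: the concept directions may be linearly dependent, and may outnumber the latent dimensions.

\emph{Setup---}Observations are $x=f(z)$, where $f$ is a diffeomorphism from $\R^n$ onto a manifold $\mathcal X$. The concepts are $r$ linear functions of $z$ that span a space of dimension $d$. After a linear change of latent coordinates they depend only on the first $d$ entries of $f^{-1}(x)$, which we call $y(x)$. Thus
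\begin{equation}\label{eq:concepts}
 c(x)=Ay(x),\quad A\in\R^{r\times d},\quad \rank A=d\leq r .
\end{equation}
The earlier theorems concern $r=d$. Environment $e\in\{1,\ldots,m\}$ has latent density
\begin{equation}\label{eq:selection}
 p_e\propto p_0\exp\Big[\sum_{i=1}^r\Big(B^{\rm raw}_{ei}c_i-\tfrac12M^{\rm raw}_{ei}c_i^2\Big)\Big],
\end{equation}
with precisions $M^{\rm raw}_{ei}>0$. The background $p_0$ is an arbitrary positive weight, and only the $p_e$ need be normalisable.

Put $k=m-1$. Subtracting the first row of the raw coefficients from the others gives contrast matrices $M,B\in\R^{k\times r}$. We call $(A,M,B)$ the \emph{design}. The observable vector $\Phi=(\log[p_1/p_e])_{e=2}^m$ equals $F\circ y$, where
\begin{equation}\label{eq:F}
\begin{aligned}
 F(u)&=H(u)-BAu+\alpha,\\
 H(u)&=\tfrac12M(Au)^{\odot2},
\end{aligned}
\end{equation}
$\alpha$ is constant and $\odot2$ squares each entry. The Jacobian of $F$ is
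\begin{equation}
 K(u)=K_0(u)-BA,\quad K_0(u)=M\diag(Au)A .
\end{equation}
For weights $w\in\R^k$ we have $K(u)^\top w=Q_wu-b_w$, with
\begin{equation}
 Q_w=A^\top\diag(M^\top w)A,\qquad b_w=A^\top B^\top w .
\end{equation}
If $Q_w$ is invertible, the only stationary point of $w^\top F$ is $u(w)=Q_w^{-1}b_w$.

A \emph{competitor} is a second model \eqref{eq:concepts}--\eqref{eq:selection} on $\mathcal X$ with the same $m$ observed distributions. Its quantities carry tildes. Its dimension $\tilde d$ is arbitrary, and it need not satisfy any diversity condition. The concepts are \emph{identified} if every competitor with $\tilde r\leq r$ has $\tilde r=r$ and
\begin{equation}\label{eq:ambiguity}
 \tilde c(x)=PDc(x)+t
\end{equation}
for a permutation matrix $P$, an invertible diagonal matrix $D$ and a vector $t$.

Write $a_i^\top$ for the rows of $A$, $m_i$ for the columns of $M$, and $a^2$ for $aa^\top$. The quadratic part of $F$ is encoded by the \emph{precision tensor}
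\begin{equation}\label{eq:tensor}
 T=\sum_{i=1}^r m_i\otimes a_i^2 .
\end{equation}
This decomposition is \emph{unique} if every real expression of the same form for $T$ with at most $r$ terms consists of these $r$ summands in some order.

Ref.~\cite{Duffy2026} obtains Eq.~\eqref{eq:ambiguity} when $r=d$, $m=r+2$, $\rank M=r$, and some $v\in\ker M^\top$ makes every entry of $B^\top v$ nonzero. We borrow from it the idea of probing $\Phi$ through the stationary points of $w^\top\Phi$. That proof uses the fact that $Q_w$ is diagonal in concept coordinates, so that the stationary equations decouple. For dependent concepts they are coupled, and a different argument is needed. All proofs are in the Appendix.

\begin{theorem}[Identification of dependent concepts]\label{thm:criterion}
Let $r\geq d$ and $m$ be arbitrary. Assume that
\begin{itemize}
\item[(A1)] $H(u)\neq0$ for all $u\in\CC^d\setminus\{0\}$;
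\item[(A2)] for some $w$, the matrix $Q_w$ is invertible and $\rank K(u(w))=d$.
\end{itemize}
Then $y$ is an affine function of $\tilde y$ for every competitor. The concepts are identified if and only if the decomposition \eqref{eq:tensor} is unique.
\end{theorem}

Condition (A1) says that no direction escapes the changes of precision. Condition (A2) says that varying the weights moves the stationary point in every direction. A simple test of uniqueness is Kruskal's~\cite{Kruskal1977}: it holds if every $\kappa_M$ of the $m_i$ are independent, every $\kappa_A$ of the $a_i$ are independent, and
\begin{equation}\label{eq:kruskal}
 \kappa_M+2\kappa_A\geq2r+2 .
\end{equation}

Theorem~\ref{thm:criterion} contains the theorem of Ref.~\cite{Duffy2026}. There we may take $A=I$, and $\rank M=r$ gives (A1). For (A2), let $w=v+\epsilon w_0$ with $M^\top w_0=\bm1$. Then $Q_w=\epsilon I$, and as $\epsilon\to0$ the matrix $\epsilon K(u(w))$ tends to $M\diag(B^\top v)$, which has rank $r$. Uniqueness follows from Eq.~\eqref{eq:kruskal} for $r\geq2$ and is trivial for $r=1$.

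It also follows that (A1) and (A2) hold for every $A$ and almost every $(M,B)$ once $m\geq d+2$. Both conditions are Zariski open, and we can satisfy them by setting to zero the contrasts of all but $d$ independent concepts.

\textit{Capacity of an experiment---}We now ask how many concepts $m$ environments can resolve. A property is \emph{generic} if it holds for all designs outside a set of measure zero. Put
\begin{equation}
 N=\frac{d(d+1)}2,\qquad \rho=\frac{(m-1)N}{m+d-2}.
\end{equation}

\begin{theorem}[Number of identifiable concepts]\label{thm:capacity}
Let $r>d\geq2$.
\begin{itemize}
\item[(i)] If $m\geq d+1$ and $r\leq\rho-d$, the concepts are generically identified.
\item[(ii)] If $m\in\{d+1,d+2\}$, the same holds for all $r\leq\rho-1$.
\item[(iii)] If $r>\min(\rho,N-d+1)$, they are generically not identified. If $m\leq d$, they are never identified.
\end{itemize}
\end{theorem}

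Since $\rho$ increases with $d$, a given number of environments is used best at $d=m-1$. For $m\geq6$, the largest number of generically identified concepts is therefore $r_m$ or $r_m-1$, where
\begin{equation}\label{eq:rm}
 r_m=\Big\lfloor\frac{m(m-1)^2}{4m-6}\Big\rfloor=\frac{m^2}4+O(m).
\end{equation}
Table~\ref{tab:count} gives some values. The gain comes from dependence among the concepts. The obstruction at $m\leq d$ also applies when $r=d$, so independent concepts cannot outnumber the environments. The margin $d$ in part (i) is close to the best that holds uniformly in $m$, because $\rho\to N$ as $m\to\infty$ while part (iii) caps $r$ at $N-d+1$.

\begin{table}[t]
\caption{\label{tab:count}Number of concepts identified from $m$ environments. The first row is for independent concepts. The second is for generic concepts spanning $m-1$ dimensions.}
\begin{ruledtabular}
\begin{tabular}{lccccc}
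$m$ & 6 & 10 & 20 & 50 & 100\\
\colrule
Refs.~\cite{Rajendran2024,Duffy2026} & 4 & 8 & 18 & 48 & 98\\
Theorem~\ref{thm:capacity}(ii) & 7 & 22 & 96 & 617 & 2486\\
Generic upper limit $r_m$ & 8 & 23 & 97 & 618 & 2487\\
\end{tabular}
\end{ruledtabular}
\end{table}

The main new step in Theorem~\ref{thm:capacity} is the removal of $f$ with only $d+1$ environments. There (A2) necessarily fails, and $F$ is many-to-one. The tensor step of part (ii) combines theorems of Abo~\cite{Abo2010} and of Massarenti and Mella~\cite{Massarenti2024}. For part (i) we give a direct argument by the splitting technique of Refs.~\cite{AOP2009,AboBrambilla2009}. Related bounds for general invariant varieties appear in Ref.~\cite{Blomenhofer2023}.

\textit{Contrastive estimation---}The classifiers of Refs.~\cite{Rajendran2024,Duffy2026} feed $r$ free encoder outputs into a quadratic layer. For dependent concepts we insert a linear bottleneck. The encoder outputs $\tilde y(x)\in\R^d$, a learned matrix produces $\tilde c=\tilde A\tilde y$, and the logits are $-\tilde F(\tilde y)$ with $\tilde F$ as in Eq.~\eqref{eq:F}. If the encoder class contains $y$, every minimiser of the population logistic loss satisfies $\tilde F\circ\tilde y=\Phi$ almost surely. Such an encoder need not be smooth or onto, but identification persists.

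\begin{proposition}[Recovery by a bottleneck encoder]\label{prop:encoder}
Assume (A1), (A2) and uniqueness of \eqref{eq:tensor}. Let $y$ have a density, with any support. If $\tilde y:\mathcal X\to\R^d$ is measurable, $\tilde A\in\R^{r\times d}$, and $\tilde F\circ\tilde y=\Phi$ almost surely, then Eq.~\eqref{eq:ambiguity} holds almost surely.
\end{proposition}

\textit{Determining the number of concepts---}Ref.~\cite{Duffy2026} counts concepts by the rank of the Jacobian of $\Phi$. For dependent concepts that rank gives the width of the bottleneck, and the count is a tensor rank.

\begin{proposition}[Counting dependent concepts]\label{prop:count}
Under (A1) and (A2), the Jacobian of $\Phi$ has rank $d$ almost everywhere. The least number of concepts in any competitor equals the least number of terms in a decomposition of $T$ of the form \eqref{eq:tensor}.
\end{proposition}

\textit{Spring networks---}Theorem~\ref{thm:criterion} also applies to concept directions that are far from generic. Take a connected simple graph with $d+1$ vertices and $r>d$ bonds. Give each vertex a scalar displacement, and let the concepts be the bond extensions. For $m\geq r+1$ and almost every $(M,B)$, the extensions are identified if and only if the graph has no triangle.

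Indeed, the $a_i^2$ form a basis of the weighted Laplacians of the graph. Since $\rank M=r$, the $k$ matrix slices of $T$ span this space. The squares in any decomposition with at most $r$ terms must then form another basis of it. If $\tilde a^2$ is a weighted Laplacian, the entries of $\tilde a$ sum to zero and its support is a clique. Without triangles, $\tilde a$ is therefore a multiple of some $a_i$, and the decomposition is unique. The three bonds of a triangle, by contrast, lie in a plane and their squares span all quadratic forms on it. Any other three directions in that plane can replace them.

\textit{Conclusion---}Concepts need not be linearly independent to be identified through an unknown nonlinear observation map. Once dependence is allowed, the number that an experiment can resolve grows quadratically with the number of environments.

Several questions remain. Theorem~\ref{thm:capacity} leaves at most one value of $r$ undecided for $m\in\{d+1,d+2\}$, and at most $d$ values for larger $m$. Being generic, it does not certify an individual design. All our results concern exact distributions, and we do not address the sample size or computing time needed near capacity.

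\onecolumngrid
\vspace{2em}
\begin{center}
\textbf{\large Appendix}
\end{center}
\vspace{1em}
\twocolumngrid
\appendix

\section*{Proof of Theorem~\ref{thm:criterion}}

\noindent\textit{Proof strategy.} By (A2) the coordinates $y$ are rational functions of the observable $\Phi$, and hence of a competitor's coordinates $\tilde y$. By (A1) these rational functions are polynomials, and a comparison of degrees shows that they are affine. The two models then give two decompositions of one tensor.

\begin{proof}
A competitor satisfies $F\circ y=\tilde F\circ\tilde y$ almost everywhere, and hence everywhere by continuity. In Steps 1--4 we use only that $\tilde y$ is continuous and onto $\R^{\tilde d}$.

\emph{Step 1: Show that $F$ is finite.} By (A1) and the Nullstellensatz, every monomial of large enough degree $\ell$ equals $\sum_eg_eH_e$, with real forms $g_e$ of degree $\ell-2$. It therefore differs from $\sum_eg_eF_e$ by a polynomial of degree less than $\ell$. By induction on the degree, $\R[u]$ is a finitely generated module over $\R[F]=\R[F_1,\ldots,F_k]$. So each $u_j$ satisfies a monic equation with coefficients in $\R[F]$. In particular $F$ has finite fibres. The same holds for $H$.

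\emph{Step 2: Invert $F$ rationally.} Let $V\subset\CC^k$ be the Zariski closure of the image of $F$. It is irreducible of dimension $d$. Differentiating $K(u(w))^\top w=0$ shows that $w\mapsto u(w)$ has Jacobian $-Q_w^{-1}K(u(w))^\top$. By (A2) this has rank $d$ somewhere, so a general $u\in\CC^d$ equals $u(w)$ for some complex $w$ with $Q_w$ invertible.

For general $u$, moreover, $F(u)$ is a smooth point of $V$ whose tangent space is the range of $K(u)$. If $F(u')=F(u)$, the range of $K(u')$ lies in this tangent space. Hence $K(u')^\top w=0$, which forces $u'=u(w)=u$. Thus $F$ is generically injective, and so birational onto $V$. This gives polynomials $R_0,\ldots,R_d$ with
\begin{equation}\label{eq:inverse}
 u_jR_0(F(u))=R_j(F(u)),\qquad R_0\circ F\not\equiv0 .
\end{equation}
Taking real or imaginary parts, we may assume that they are real.

\emph{Step 3: Show that the change of coordinates is affine.} The maps $F$ and $\tilde F$ have the same real image $\Phi(\mathcal X)$, so their components satisfy the same polynomial relations. The substitution $F\mapsto\tilde F$ therefore embeds the field $\R(F)$ in $\R(\tilde u)$. By Eq.~\eqref{eq:inverse}, $\R(F)=\R(u)$. The image of $u_j$ is $\phi_j=R_j(\tilde F)/R_0(\tilde F)$, and $F\circ\phi=\tilde F$.

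By Step 1, $\phi_j$ satisfies a monic equation over $\R[\tilde u]$. That ring is integrally closed, so $\phi$ is a polynomial map. Let $\ell\geq1$ be its degree and $\phi^{(\ell)}$ its leading homogeneous part. The part of $F\circ\phi$ of degree $2\ell$ is $H\circ\phi^{(\ell)}$, which is nonzero by (A1). Since $\tilde F$ has degree at most two, $\ell=1$.

Eq.~\eqref{eq:inverse} gives $y=\phi(\tilde y)$ on the dense set where $R_0(\Phi)\neq0$. By continuity this holds on all of $\mathcal X$.

\emph{Step 4: Identify the concepts.} Suppose that \eqref{eq:tensor} is unique and $\tilde r\leq r$. The linear part $L$ of $\phi$ is onto, because $y$ is. For any right inverse $S$ of $L$, comparing quadratic terms in $\tilde F\circ S=F\circ\phi\circ S$ gives
\begin{equation}\label{eq:pullback}
 T=\sum_{j=1}^{\tilde r}\tilde m_j\otimes(S^\top\tilde a_j)^2 .
\end{equation}
Uniqueness forces $\tilde r=r$ and $S^\top\tilde a_j\neq0$ for all $j$ and all $S$. If some $\tilde a_j$ were not orthogonal to $\ker L$, we could choose $S$ with range in $\tilde a_j^\perp$, a contradiction. The $\tilde a_j$ span $\R^{\tilde d}$, so $\ker L=0$ and $S=L^{-1}$.

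Uniqueness now gives $S^\top\tilde a_j=\lambda_ja_{\pi(j)}$ for a permutation $\pi$ and scalars $\lambda_j\neq0$. Hence $\tilde c_j=\lambda_jc_{\pi(j)}+\mathrm{const}$, which is Eq.~\eqref{eq:ambiguity}.

\emph{Step 5: Realise any decomposition by a competitor.} Let $T=\sum_j\tilde m_j\otimes\tilde a_j^2$. By (A1) the $\tilde a_j$ span $\R^d$, so there is $\tilde B$ with $\tilde B\tilde A=BA$. Keep $f$. Choose raw coefficients with contrasts $\tilde M,\tilde B$, taking the reference precisions large enough that all precisions are positive. Let $\tilde p_0$ be $p_1$ divided by the new selection factor of environment $1$. This model is a competitor with concepts $\tilde Ay$.

Suppose now that the concepts are identified. The $a_i^2$ are then independent, since otherwise one term of \eqref{eq:tensor} could be absorbed into the others. Every decomposition with at most $r$ terms has $\tilde A=PDA$ by Eq.~\eqref{eq:ambiguity}. Independence of the squares then determines its summands.
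\end{proof}

\section*{Proof of Theorem~\ref{thm:capacity}}

\noindent\textit{Proof strategy.} With $d+1$ environments the image of $F$ has interior, so it satisfies no polynomial relation. We use instead the stationary value of $w^\top\Phi$ as a function of $w$. Its pole determines $F$ up to an affine change of coordinates. What remains is a possible smooth symmetry of $F$, which we exclude by its behaviour at infinity. This is Lemma~\ref{lem:linear}. Lemma~\ref{lem:tensor} gives uniqueness of the tensor decomposition, and part (iii) follows by counting dimensions.

\begin{lemma}\label{lem:linear}
Let $r>d\geq3$ and $m\geq d+1$. For a generic design, $y$ is an affine function of $\tilde y$ for every competitor.
\end{lemma}

\begin{proof}
Discard environments so that $k=d$. Define the forms
\begin{equation}
\begin{aligned}
 \Delta&=\det Q_w,& C&=\adj Q_w,\\
 \beta&=Cb_w,& \Lambda&=b_w^\top\beta,
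\end{aligned}
\end{equation}
of degrees $d$, $d-1$, $d$ and $d+1$ in $w$. Then $u(w)=\beta/\Delta$, and the stationary value of $w^\top F$ is
\begin{equation}\label{eq:value}
 h(w)=w^\top\alpha-\frac{\Lambda(w)}{2\Delta(w)} .
\end{equation}

Let $\Sigma=\{\det K=0\}\subset\CC^d$. Call $\xi\in\Sigma$ \emph{regular} if $K(\xi)$ has rank $d-1$ and its right and left null vectors $v,w$ satisfy
\begin{equation}\label{eq:regular}
 \Delta(w)\neq0,\quad\det K_0(v)\neq0,\quad w^\top H(v)\neq0 .
\end{equation}
The regular points form a Zariski open subset of $\Sigma$. Each equals $u(w)$, and $w$ can be taken real if $\xi$ is real. Because $K_0(u)v=K_0(v)u$, the point
\[
 \xi(v)=K_0(v)^{-1}BAv
\]
satisfies $K(\xi(v))v=0$ whenever it is defined.

\emph{Step 1: Establish the generic properties.} We claim that the following hold generically.
\begin{itemize}
\item[(a)] Condition (A1) holds.
\item[(b)] $\det K$ is irreducible over $\CC$ and has degree $d$.
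\item[(c)] $\xi(v)$ is defined and regular for almost every $v\in\R^d$.
\item[(d)] The set $\{\Delta=0,\ \nabla\Delta=0\}$ has codimension at least three in $\CC^d$.
\item[(e)] $\Delta$ does not divide $\Lambda$.
\end{itemize}
Properties (a), (b) and (d) are Zariski open in the design. For (d) this is upper semicontinuity of dimension in projective families. Regularity of $\xi(v)$ is Zariski open jointly in the design and $v$. One example therefore suffices for each of (a)--(d). In both examples below, $a_i=\mathbf e_i$ is the $i$th unit vector for $i\leq d$.

For (a)--(c), set the contrasts of the other concepts to zero and take $F_i(u)=u_i^2/2-u_{i+1}$, with indices modulo $d$. Property (a) is clear, and $\det K=u_1\cdots u_d-1$ is irreducible. The point $\xi(\bm1)=\bm1$ is regular, with $v=w=\bm1$.

For (d), take $a_{d+1}=\bm1$ and $m_i=0$ for $i>d+1$. With $\ell_i=w^\top m_i$,
\[
 \Delta=\sum_{j=1}^{d+1}\ \prod_{i\leq d+1,\ i\neq j}\ell_i .
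\]
Consider this polynomial on $\CC^{d+1}$. Where no $\ell_i$ vanishes, it is a nonvanishing function times $\sum_i1/\ell_i$, whose gradient is nonzero. Where exactly one vanishes, the polynomial is nonzero. Where exactly two vanish, its derivative in either of them is nonzero. Its singular zeros thus have codimension at least three. For general $m_1,\ldots,m_{d+1}$, the map $w\mapsto\ell$ parametrises a general hyperplane, and Bertini's theorem gives (d).

Property (d) implies that $\Delta$ is irreducible, since two factors would have common zeros in codimension at most two. By Serre's criterion, it also implies that $\mathcal R=\CC[w]/(\Delta)$ is an integrally closed domain.

For (e), fix $(A,M)$ satisfying (d) and a zero $w$ of $\Delta$ with $\nabla\Delta(w)\neq0$. Then $C(w)\neq0$. As $B$ ranges over complex matrices, $b_w$ ranges over $\CC^d$. So $\Lambda(w)$ is a nonzero polynomial in $B$, and (e) holds for almost every real $B$.

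\emph{Step 2: Reduce to $\tilde d=d$.} Let $w$ be real with $\Delta(w)\neq0$. Since $y$ and $\tilde y$ are surjective submersions, the stationary set of $w^\top\Phi$ is
\begin{equation}\label{eq:statset}
 \{x:y(x)=u(w)\}=\{x:\tilde Q_w\tilde y(x)=\tilde b_w\}.
\end{equation}
It is nonempty and has codimension $d$. Hence $\tilde Q_w$ has rank $d$ and contains $\tilde b_w$ in its range.

For a real $\tilde d\times d$ matrix $E$, put $\Delta_E(w)=\det(E^\top\tilde Q_wE)$. For $w$ as above, $\Delta_E(w)\neq0$ exactly when the range of $E$ is a complement of $\ker\tilde Q_w$. In that case the range contains a solution of $\tilde Q_w\tilde u=\tilde b_w$, so the only stationary value of $w^\top\tilde F\circ E$ is $h(w)$. Eq.~\eqref{eq:value} for the map $\tilde F\circ E$ then shows that $\Delta_Eh$ is a polynomial. By (e), $\Delta$ divides $\Delta_E$. Comparing degrees, $\Delta_E$ is a constant multiple of $\Delta$, possibly zero.

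The spaces $\ker\tilde Q_w$ with $\Delta(w)\neq0$ therefore all have the same complements, so they coincide. This common kernel is orthogonal to every $\tilde b_w$, and $\tilde F$ is invariant under translation along it. Replacing $\tilde y$ by its image in the quotient, we may assume that $\tilde d=d$ and that $\det\tilde Q_w$ is a nonzero constant times $\Delta$.

\emph{Step 3: Recover $F$ from its stationary values.} This step adapts the classical reconstruction of a symmetric determinantal representation from a contact divisor~\cite{Dixon1902,Beauville2000}. Put $\tilde C=\Delta\tilde Q_w^{-1}$, which is a constant multiple of $\adj\tilde Q_w$. Put also $\tilde\beta=\tilde C\tilde b_w$ and $\tilde\Lambda=\tilde b_w^\top\tilde\beta$. Both models have the same $h$, so $\tilde\Lambda=\Lambda\neq0$ in $\mathcal R$.

Over $\mathcal R$ the symmetric matrices $C$ and $\tilde C$ have rank at most one. Hence $\beta_i^2=\Lambda C_{ii}$ and $\tilde\beta_j^2=\Lambda\tilde C_{jj}$ in $\mathcal R$. The fractions $Z_{ij}=\beta_i\tilde\beta_j/\Lambda$ thus satisfy
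\[
 Z_{ij}^2=C_{ii}\tilde C_{jj}.
\]
As $\mathcal R$ is integrally closed, they lie in $\mathcal R$. Represent them by forms of degree $d-1$.

From $Q_w\beta=\Delta b_w$ we get $Q_wZ=0$ in $\mathcal R$. The entries of $Q_wZ$ have degree $d$, so $Q_wZ=\Delta G$ for a constant matrix $G$. That is, $Z=CG$. Then $\tilde\beta^\top=b_w^\top Z=\beta^\top G$ in $\mathcal R$. These entries also have degree $d$, so $\tilde\beta=G^\top\beta+\Delta g$ for a constant vector $g$. Dividing by $\Delta$ and taking real parts gives a real affine map $\psi$ with
\begin{equation}\label{eq:psi}
 \tilde u(w)=\psi(u(w)).
\end{equation}

By Eq.~\eqref{eq:statset}, $F(u(w))=\tilde F(\tilde u(w))$ for real $w$, and hence for complex $w$. So $F-\tilde F\circ\psi$ vanishes at all regular points. By (b) and (c) it vanishes on $\Sigma$, and each of its components is divisible by $\det K$. These components have degree at most $2<d$. Thus $F=\tilde F\circ\psi$. By (a) and Step 1 of the proof of Theorem~\ref{thm:criterion}, $F$ and $H$ have finite fibres. In particular $\psi$ is invertible.

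\emph{Step 4: Describe the remaining symmetry.} Put $y'=\psi^{-1}\circ\tilde y$, so that $F\circ y'=F\circ y$. The fibres of $y$ are connected and those of $F$ are finite. Hence $y'=\theta\circ y$ for a smooth map $\theta$. Exchanging $y$ and $y'$ shows that $\theta$ is a diffeomorphism of $\R^d$. It satisfies $F\circ\theta=F$, and by Eqs.~\eqref{eq:statset} and \eqref{eq:psi} it fixes every real regular point. It remains to prove that $\theta$ is the identity.

Take a cylindrical decomposition of $\{(u,u'):F(u)=F(u')\}$. Over each cell in $u$, this set is a finite disjoint union of graphs of continuous semialgebraic maps, and $\theta$ equals one of them. So $\theta$ is semialgebraic. A $C^\infty$ semialgebraic map is real analytic~\cite[Sec.~8.1]{BCR1998}.

Suppose that $\theta$ is not the identity. Let $\xi$ be a real regular point with null vectors $v,w$. The derivative of $\det K$ along $v$ is a nonzero multiple of $w^\top K_0(v)v=2w^\top H(v)$. Thus $\Sigma$ is smooth at $\xi$ and transverse to $v$. Choose $v=v(\xi')$ smoothly for real $\xi'\in\Sigma$ near $\xi$. Then $(\xi',\tau)\mapsto\xi'+\tau v(\xi')$ is a local chart of $\R^d$, and
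\[
 F(\xi'+\tau v(\xi'))=F(\xi')+\tau^2H(v(\xi')).
\]
The map $(\xi',\sigma)\mapsto F(\xi')+\sigma H(v(\xi'))$ is a local diffeomorphism at $(\xi,0)$. Indeed, $K(\xi)$ maps the tangent space of $\Sigma$ onto $w^\perp$, and $H(v)\notin w^\perp$.

Near $\xi$, therefore, $\theta$ preserves $\xi'$ and $\tau^2$. On each side of $\Sigma$ it acts as $\tau\mapsto\tau$ or as $\tau\mapsto-\tau$. Analyticity excludes the first case, and extends the second along the whole line:
\begin{equation}\label{eq:mirror}
 \theta(\xi+\tau v)=\xi-\tau v\qquad(\tau\in\R).
\end{equation}

\emph{Step 5: Exclude the symmetry.} The Jacobian determinant of $\theta$ is $-1$ at $\xi$, so it is negative everywhere. By the chain rule, $\det K(\xi+\tau v)$ is a negative multiple of $\det K(\xi-\tau v)$. Their leading terms are $(\pm\tau)^d\det K_0(v)$, so $d$ is odd.

Every real line parallel to $v$ then meets $\Sigma$. The points of $\Sigma$ that are not regular form a variety of dimension at most $d-2$, which almost all of these lines avoid. Hence $\theta$ has fixed points $\xi_j$ with $\tau_j=|\xi_j|\to\infty$. We may assume that $\xi_j/\tau_j$ tends to a unit vector $\omega$.

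As $H$ has finite fibres, there are $\eta>0$ and a sphere $\mathcal S$ about $\omega$, of radius less than one, on which $|H-H(\omega)|\geq2\eta$. Let $U$ be a smaller open ball about $\omega$ on which $|H-H(\omega)|\leq\eta$. By (c), choose $v'\in U$ with $\xi(v')$ regular.

For large $j$, the segment from $\xi_j$ to $\xi(v')+\tau_jv'$ lies in $\tau_jU$. By Eq.~\eqref{eq:mirror}, its image under $\theta$ runs from $\xi_j$ to $\xi(v')-\tau_jv'$. The image starts inside $\tau_j\mathcal S$ and ends outside it. So there are $u_j\in U$ and $u_j'\in\mathcal S$ with $F(\tau_ju_j)=F(\tau_ju_j')$. Dividing by $\tau_j^2$ gives $H(u_j)-H(u_j')\to0$. This contradicts $|H(u_j)-H(u_j')|\geq\eta$.

Thus $\theta$ is the identity and $y=\psi^{-1}\circ\tilde y$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Under the hypotheses of Theorem~\ref{thm:capacity}(i) or (ii), the decomposition \eqref{eq:tensor} is unique for almost every $(A,M)$.
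\end{lemma}

\begin{proof}
We prove uniqueness even among complex decompositions. Let $\Theta(A,M)=\sum_im_i\otimes a_i^2$. Writing $ab$ for the symmetric product, its differential is
\begin{equation}\label{eq:dTheta}
 \sum_i\dot m_i\otimes a_i^2+2\sum_im_i\otimes a_i\dot a_i .
\end{equation}
The $r$ rescalings $(a_i,m_i)\mapsto(\lambda a_i,\lambda^{-2}m_i)$ leave $\Theta$ unchanged. Call $(A,M)$ \emph{rigid} if the kernel of \eqref{eq:dTheta} has the least possible dimension $r$. This is a Zariski open condition.

In case (i), put
\[
 s=\Big\lfloor\frac{2(N-r)}{d-1}\Big\rfloor,\qquad q=\Big\lfloor\frac{k-1}2\Big\rfloor .
\]
From $d<r\leq N-d$ we get $2\leq s\leq d$. Since $N-\rho=\rho(d-1)/k$ and $r\leq\rho-d$, we also have $s\geq2\rho/k$. Using $2\rho/k=d(d+1)/(k+d-1)\leq d$, we obtain
\begin{equation}\label{eq:groups}
 qs\geq\rho-2\rho/k\geq\rho-d\geq r .
\end{equation}

\emph{Step 1: Treat two slices.} Fix pairwise independent $\mu_1,\ldots,\mu_s\in\CC^2$. We claim that for general $A$ the spaces
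\[
 \CC^2\otimes a_i^2\ \ (i\leq r),\qquad \mu_i\otimes a_i\CC^d\ \ (i\leq s)
\]
span the largest possible dimension, $2r+s(d-1)$. One example suffices.

Let $a_i=\mathbf e_i$ for $i\leq s$. Let $W$ be their span, and let $Y$ be the span of the other $d-s$ unit vectors. The spaces with $i\leq s$ span
\[
 (\CC^2\otimes\operatorname{Sym}^2W)\oplus\bigoplus_{i\leq s}\mu_i\otimes\mathbf e_iY,
\]
which has the required dimension $s(d+1)$. We now list further vectors $a_i$, each of which adds two dimensions.

First take $(d-s)(d-s+1)/2$ vectors whose squares form a basis of $\operatorname{Sym}^2Y$. The quotient by everything spanned so far is
\[
 \bigoplus_{i\leq s}(\CC^2/\CC\mu_i)\otimes\mathbf e_iY\cong Y^s .
\]
A vector $\mathbf e_i+\mathbf e_j+\zeta$, with distinct $i,j\leq s$ and $\zeta\in Y$, contributes two elements of this quotient: $\zeta$ in slot $i$, and $\zeta$ in slot $j$. Write the list $1,\ldots,s$ out $d-s$ times and split it into consecutive pairs $(i,j)$. Give each pair its own general $\zeta$. Each slot receives at most $\dim Y$ general vectors, so all contributions are independent.

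In total we have listed $\lfloor(d-s)(d+1)/2\rfloor$ further vectors. This is at least $r-s$, because $s(d-1)\leq2(N-r)$. Keeping the first $r-s$ proves the claim.

\emph{Step 2: Show that $k-1$ slices are rigid.} By Eq.~\eqref{eq:groups} we can divide the concepts into $q$ groups of size at most $s$. Assign each group its own pair of slices. For the concepts of a group, let the $m_i\in\CC^{k-1}$ be distinct vectors $\mu_j$ on that pair and zero elsewhere.

Take $A$ general and suppose that \eqref{eq:dTheta} vanishes. Step 1, applied to each pair of slices, shows that every $\dot a_i$ is parallel to $a_i$. It also shows that the $a_i^2$ are independent, so the $\dot a_i$ determine the $\dot m_i$. This example is rigid, and hence so is a general $(A,M)$ with $k-1$ slices.

\emph{Step 3: Use the last slice.} Let $T'$ consist of the first $k-1$ slices of a general $T$. By Step 2, the image of $\Theta$ for $k-1$ slices has dimension $r(k+d-2)$. Sums of fewer than $r$ terms form a set of smaller dimension, so no summand vanishes anywhere in the fibre over $T'$. That fibre has dimension $r$, so it is a finite union of rescaling orbits. Thus the span $\tilde{\mathcal V}$ of the squares in a decomposition of $T'$ with at most $r$ terms takes finitely many values.

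The last slice of $T$ is a freely chosen element of $\mathcal V=\operatorname{span}(a_i^2)$. For almost every choice it lies in none of the spaces $\tilde{\mathcal V}\neq\mathcal V$. Every decomposition of $T$ with at most $r$ terms then has $\tilde{\mathcal V}=\mathcal V$.

We now use the generalised trisecant lemma~\cite{Chiantini2002}. It states that the span of $r$ general points of an irreducible nondegenerate projective variety of codimension at least $r$ contains no other point of the variety. The variety of squares has codimension $N-d\geq r$. Hence the $\tilde a_j$ are the $a_i$ up to order and scale, and independence of the squares determines the summands. This proves case (i).

\emph{Step 4: Treat case (ii).} Let $X\subset\mathbb P^{kN-1}$ be the variety of tensors $\mu\otimes a^2$. It is the embedding of $\mathbb P^{k-1}\times\mathbb P^{d-1}$ of bidegree $(1,2)$, and has dimension $k+d-2$. Its secant variety $\sigma_j(X)$ is the closure of the set of sums of $j$ points. We use two published theorems.

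Abo~\cite{Abo2010} proved that for $k\in\{d,d+1\}$,
\[
 \dim\sigma_j(X)=\min\{j(k+d-1),kN\}-1,
\]
except when $(k,d,j)=(5,4,6)$.

Massarenti and Mella~\cite{Massarenti2024} proved the following for an irreducible nondegenerate projective variety $X$ with nondegenerate Gauss map. If $\dim\sigma_{r+1}(X)=(r+1)(\dim X+1)-1$, then a general point of $\sigma_r(X)$ lies in the span of exactly one set of $r$ points of $X$.

Our $X$ is smooth and not linear, so its Gauss map is nondegenerate. The hypothesis $r\leq\rho-1$ reads $(r+1)(k+d-1)\leq kN$. The two theorems thus give uniqueness outside a proper algebraic set of pairs $(A,M)$, unless $(k,d,r)=(5,4,5)$. In that case, generically $\kappa_M=5$ and $\kappa_A=4$, so Eq.~\eqref{eq:kruskal} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
\emph{Parts (i) and (ii).} Here $d<r<N$, so $d\geq3$. Lemma~\ref{lem:linear} gives $y=\phi(\tilde y)$ with $\phi$ affine. Since $\tilde y$ is onto, $\tilde F=F\circ\phi$ in all $k$ components. Lemma~\ref{lem:tensor} and Step 4 of the proof of Theorem~\ref{thm:criterion} give identification.

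\emph{Part (iii), too many concepts.} We first show that a generic $(A,M)$ has arbitrarily close neighbours $(\tilde A,\tilde M)$ with the same $T$ and different concept directions. If $r\geq N$, the $a_i^2$ span all symmetric matrices. Any small change of $A$ can then be offset by a small change of $M$.

If $r<N$, the $a_i^2$ are independent, and we claim that $(A,M)$ is not rigid. For $r>\rho$ this holds because $r(k+d-1)>kN$. For $r>N-d+1$, the space $a_1\R^d$ meets $\operatorname{span}(a_i^2)$ in dimension at least two. This gives a kernel vector of \eqref{eq:dTheta} with $\dot a_1$ not parallel to $a_1$. At a generic point $\Theta$ has locally constant rank, so its real fibre is locally a manifold of dimension greater than $r$. The nearby points with unchanged directions form only the $r$-dimensional rescaling orbit. This gives the required neighbours.

Such a neighbour has $\rank\tilde A=d$, so Step 5 of the proof of Theorem~\ref{thm:criterion} turns it into a competitor. This competitor violates Eq.~\eqref{eq:ambiguity}. If $p_0$ is normalisable, $\tilde p_0$ can be chosen normalisable too. Lower the reference precisions by a small fixed fraction, and take the neighbour close enough. All precisions then stay positive, and $\tilde p_0/p_0$ is bounded.

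\emph{Part (iii), too few environments.} If $m\leq d$, then $F$ has constant rank less than $d$ on some open set. By the constant-rank theorem there is a nonzero, compactly supported vector field tangent to the fibres of $F$. Its flow gives a diffeomorphism $\theta$ with $F\circ\theta=F$, which equals the identity outside a compact set but not everywhere.

Take $\tilde y=\theta\circ y$, and keep $A$ and the raw coefficients. Define $\tilde p_0$ so that the first observed distribution is unchanged. On $\mathcal X$ this alters the background by a bounded factor. The result is a competitor. Its concepts $A\theta(y)$ are not affine in $y$, so Eq.~\eqref{eq:ambiguity} fails.
\end{proof}

\section*{Proof of Proposition~\ref{prop:encoder}}
\begin{proof}
Let $V$ and $\tilde V$ be the Zariski closures of the images of $F$ and $\tilde F$. If a polynomial $R$ vanishes on $\tilde V$, then $R\circ F$ vanishes on a set of positive measure, and hence identically. So $V\subset\tilde V$. The variety $\tilde V$ is irreducible of dimension at most $d=\dim V$, so the two are equal.

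Thus $F$ and $\tilde F$ satisfy the same polynomial relations. Step 3 of the proof of Theorem~\ref{thm:criterion} gives an affine $\phi$ with $\tilde F=F\circ\phi$. Since $R_0(\Phi)\neq0$ almost surely, it also gives $y=\phi(\tilde y)$ almost surely. As $y$ has a density, $\phi$ is invertible. Eq.~\eqref{eq:pullback} with $S=L^{-1}$ and uniqueness of \eqref{eq:tensor} complete the proof.
\end{proof}

\section*{Proof of Proposition~\ref{prop:count}}
\begin{proof}
By (A2), some $d\times d$ minor of $K$ is a nonzero polynomial. Since $y$ is a submersion, the Jacobian of $\Phi$ has rank $d$ almost everywhere. Eq.~\eqref{eq:pullback} was derived without using uniqueness or a bound on $\tilde r$. It turns a competitor with $\tilde r$ concepts into a decomposition of $T$ with $\tilde r$ terms. Step 5 of the proof of Theorem~\ref{thm:criterion} gives the converse.
\end{proof}

\end{document}
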